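\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\maxdet}{MAXDET}
\DeclareMathOperator{\vol}{VOL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Composable Core-sets for Determinant Maximization:\\ A Short Proof by Cramer's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indyk, Mahabadi, Oveis Gharan and Rezaei proved that Local Search yields composable core-sets of size $k$ for determinant maximization, with approximation factor $O(k)^{2k}$. We give a short proof from the singular value decomposition, Hadamard's inequality and Cramer's rule. It rests on one observation: for any two $k$-tuples of real vectors, there is a complex $k\times k$ determinant whose modulus equals the volume on both tuples and exceeds it on none. The same lemma gives their $2^{O(k^2)}$ bound for the Greedy algorithm in a few more lines.
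\end{abstract}

\section{Introduction}
In determinant maximization, the input is a finite set $P\subset\R^d$ and an integer $1\le k\le d$. One seeks $k$ vectors of $P$ whose Gram determinant, the squared volume of the parallelepiped they span, is as large as possible. Write $\maxdet_k(P)$ for the optimum.

When the data is split into parts $P_1,\dots,P_m$, one would like to shrink each part $P_i$ to a small subset $c(P_i)$ without looking at the others. The rule $c$ is an $\alpha$-\emph{composable core-set} \cite{IMMM14} if doing so never lowers the optimum of the union by more than a factor of $\alpha$. Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{IMOR19} analyzed two rules that keep only $k$ points, Greedy and Local Search. Their main theorem is that Local Search achieves $\alpha=O(k)^{2k}$.

\paragraph{The existing proofs.} We know of two. The original proof passes through a quantity called directional height. It splits a discarded point into its components along and across the span of the core-set, and bounds each by its own lemma. One of these lemmas needs a second maximum-volume subset, chosen from a projection of the core-set. Greedy receives a separate and longer analysis with two inductions.

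The other proof, due to Anari and Vuong \cite[Section 6]{AV22}, is a quick deduction from an exchange inequality of Anari, Liu, Oveis Gharan, Vinzant and Vuong \cite{ALOVV21}. There the work lies in the inequality. Its proof uses the real stability of determinantal generating polynomials, approximation by strictly stable polynomials, and Hurwitz stability.

\subsection{Our Contributions}
We prove the exchange inequality for volumes directly, in two paragraphs of linear algebra. Both theorems of \cite{IMOR19} follow. They are numbered here as in that paper.

\paragraph{Greedy algorithm.} The factor obtained in \cite{IMOR19} is $(2k\cdot3^k)^{2k}$. We get a smaller one.

\begin{theorem}\label{thm:greedy}
For determinant maximization, Greedy is a composable core-set of size $k$ with factor $(2^k-1)^{2k}<4^{k^2}$.
\end{theorem}

\paragraph{The Local Search algorithm.} This is the main theorem. The factor obtained in \cite{IMOR19} is $(2k(1+\epsilon))^{2k}$. Our proof, like the one through stable polynomials, avoids the leading $2$.

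\begin{theorem}\label{thm:ls}
For determinant maximization, Local Search with parameter $\epsilon>0$ is a composable core-set of size $k$ with factor $(k(1+\epsilon))^{2k}$. For constant $\epsilon$ this is $O(k)^{2k}$.
\end{theorem}

\paragraph{Flattening.} When $d=k$, a volume is the absolute value of a determinant, and Theorem~\ref{thm:ls} is an easy consequence of Cramer's rule. When $d>k$, a discarded point need not be a linear combination of the core-set. We remove this difficulty by mapping $\R^d$ linearly to $\CC^k$. Two $k$-dimensional subspaces can always be placed in a sum of $k$ mutually orthogonal planes, with one basis vector of each subspace in each plane. Reading each plane as a copy of $\CC$ preserves the two volumes we care about and increases no other. The argument for $d=k$ then applies unchanged.

\subsection{Related Work}
Spectral spanners give core-sets of size $O(k\log k)$ with factor $\tilde O(k)^k$, which is nearly optimal among core-sets of polynomial size \cite{IMOR20}.

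The exchange inequality below is a special case of \cite[Lemma 26]{ALOVV21}. For $d=k$ it follows from the classical Pl\"ucker relation; see \cite[Section 5.1]{AV20}. Replacing the points of an optimal solution one at a time is the reduction of \cite{IMOR19}. Driving that reduction by an exchange inequality is from \cite{AV22}, and Mahabadi and Vuong \cite{MV22} obtain the factor $k^{2k}$ for exact local optima in this way.

What is new here, to our knowledge, is the proof of the inequality by flattening, and its use for Theorem~\ref{thm:greedy}. The ingredients are classical. The planes are spanned by principal vectors \cite{BG73}. Bounding a complex determinant by a real volume, in coordinates adapted to a pair of subspaces, is familiar in calibrated geometry \cite{HL82,Law89}. Taking moduli in a complex identity is also the standard proof of Ptolemy's inequality. The doubling recurrence in Section~\ref{sec:greedy} parallels those in \cite{IMOR19} and in the analysis of column-pivoted QR \cite{GE96}.

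Gollapudi, Mahabadi and Sivashankar \cite{GMS23} state the stronger factor $O(k)^{3k}$ for Greedy. Section~\ref{sec:examples} gives a counterexample to that bound.

\section{Preliminaries}
Point sets are finite, and $\langle S\rangle$ is the real linear span of $S$. A list $S$ of $r$ vectors is identified with the matrix that has them as columns. For a real list, $\vol(S)=\sqrt{\det(S^\top S)}$. This does not depend on the order of the list, and it vanishes exactly when the list is dependent, for instance when it repeats a vector. For an entry $s$ of $S$, the list $S-s+x$ has $x$ in the place of $s$. Thus $\maxdet_k(P)$ is the largest value of $\vol(S)^2$ over lists of $k$ points of $P$.

We use three textbook facts.
\begin{itemize}
\item \emph{Singular value decomposition.} For a real square matrix $B$, there are orthogonal matrices $U,V$ such that $U^\top BV$ is diagonal.
\item \emph{Hadamard's inequality.} For a complex square matrix $B$, $|\det B|$ is at most the product of the lengths of its columns.
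\item \emph{Cramer's rule.} For a complex square matrix $B$, singular or not, and a vector $y$, we have $\det(B)\,y=\sum_{b\in B}\det(B-b+y)\,b$, where $b$ runs over the columns.
\end{itemize}

\paragraph{The two algorithms.} \emph{Greedy} starts from the empty list and, $k$ times, appends a point of $P$ that makes the volume largest. \emph{Local Search} starts from the Greedy list $C$. While some $q\in C$ and $p\in P\setminus C$ satisfy $\vol(C-q+p)\ge(1+\epsilon)\vol(C)$, it replaces $C$ by $C-q+p$.

If $\dim\langle P\rangle<k$, all $k$-dimensional volumes in $P$ vanish and the swap test is vacuous. In that case both algorithms are run with $\dim\langle P\rangle$ in place of $k$. So they always terminate, and they return $\min(k,\dim\langle P\rangle)$ independent points.

\subsection{Core-sets}
\begin{definition}[\cite{IMMM14}]
Let $c$ assign to every point set $P\subset\R^d$ a subset $c(P)$ of at most $t$ points. It is a composable core-set of size $t$ with factor $\alpha$ if all point sets $P_1,\dots,P_m$ satisfy
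\[
\maxdet_k\Big(\bigcup_i P_i\Big)\le\alpha\cdot\maxdet_k\Big(\bigcup_i c(P_i)\Big).
\]
\end{definition}

\section{The Exchange Inequality}\label{sec:exchange}
We state the inequality, derive a criterion for core-sets from it, and then prove it.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $C$ and $W$ be lists in $\R^d$ with $|W|\le|C|\le d$, and let $p\in W$. Then
\begin{equation}\label{eq:exchange}
\vol(C)\,\vol(W)\le\sum_{q\in C}\vol(C-q+p)\,\vol(W-p+q).
\end{equation}
\end{lemma}

\begin{corollary}\label{cor:coreset}
Let $\beta\ge1$. Suppose that for every $P$, the set $C=c(P)$ consists of $\min(k,\dim\langle P\rangle)$ independent points of $P$, and that
\begin{equation}\label{eq:criterion}
\sum_{q\in C}\vol(C-q+p)\le\beta\,\vol(C)\qquad\text{for all }p\in P\setminus C.
\end{equation}
Then $c$ is a composable core-set of size $k$ with factor $\beta^{2k}$.
\end{corollary}

\begin{proof}
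Let $W$ be a list of $k$ points of $\bigcup_iP_i$ with positive volume. Suppose an entry $p$ lies in $P_i$ but not in $C=c(P_i)$. If $|C|=k$, then \eqref{eq:exchange} holds by the lemma. If $|C|<k$, then $p=\sum_{q\in C}a_qq$ with $|a_q|=\vol(C-q+p)/\vol(C)$, and \eqref{eq:exchange} is just the triangle inequality for the distance to the span of the other entries of $W$.

By \eqref{eq:exchange} and \eqref{eq:criterion}, some $q\in C$ has $\vol(W-p+q)\ge\vol(W)/\beta$. Starting from an optimal $W$, at most $k$ such replacements give a list inside $\bigcup_ic(P_i)$. They divide the squared volume by at most $\beta^{2k}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exchange}}
\begin{lemma}[Flattening]\label{lem:flat}
Let $C$ and $W$ be lists of $r\le d$ vectors in $\R^d$. There is a matrix $A\in\CC^{r\times d}$ such that $|\det(AS)|\le\vol(S)$ for every list $S$ of $r$ vectors in $\R^d$, with equality for $S=C$ and $S=W$.
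\end{lemma}

\begin{proof}
Take orthonormal lists $E=(e_1,\dots,e_r)$ and $F=(f_1,\dots,f_r)$ whose spans contain $C$ and $W$, respectively. By the singular value decomposition, we may replace them by $EU$ and $FV$ so that $E^\top F$ is diagonal. The spaces $L_j=\langle e_j,f_j\rangle$ are then mutually orthogonal. Identify each $L_j$ with $\R$ or $\CC$ by a real-linear isometry, and let the $j$-th coordinate of $Ax$ be the orthogonal projection of $x$ onto $L_j$. Then $\|Ax\|\le\|x\|$ for all $x\in\R^d$.

Write $S=QR$, where $Q$ is an orthonormal list of $r$ real vectors and $R$ is square. Then $\vol(S)=|\det R|$, so
\[
|\det(AS)|=|\det(AQ)|\cdot\vol(S).
\]
The columns of $AQ$ have length at most $1$, so $|\det(AQ)|\le1$ by Hadamard's inequality. For $S=C$ or $S=W$ we can take $Q=E$ or $Q=F$, and then $AQ$ is diagonal with diagonal entries of modulus $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
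We may assume $|W|=|C|$, since appending to $W$ unit vectors along new coordinate axes changes no volume in \eqref{eq:exchange}. Take $A$ from Lemma~\ref{lem:flat} and put $D(S)=\det(AS)$. Cramer's rule gives $D(C)\,Ap=\sum_{q\in C}D(C-q+p)\,Aq$. Substituting each side for the column $Ap$ of $AW$ and taking determinants, we get
\[
D(C)\,D(W)=\sum_{q\in C}D(C-q+p)\,D(W-p+q).
\]
Take moduli. By Lemma~\ref{lem:flat}, the left side becomes $\vol(C)\vol(W)$, and each factor on the right is at most the corresponding volume.
\end{proof}

\section{The Local Search Algorithm}
\begin{proof}[Proof of Theorem \ref{thm:ls}]
When the algorithm stops, each of the at most $k$ terms on the left of \eqref{eq:criterion} is less than $(1+\epsilon)\vol(C)$. Apply Corollary~\ref{cor:coreset} with $\beta=k(1+\epsilon)$.
\end{proof}

This completes the proof of the main theorem.

\section{The Greedy Algorithm}\label{sec:greedy}
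For Greedy, condition \eqref{eq:criterion} comes from a second use of the exchange inequality.

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
Let $C=(v_1,\dots,v_r)$ be the output in the order chosen, so $r\le k$, and let $v_{r+1}=p\in P\setminus C$. Let $C_j$ be the list $(v_1,\dots,v_{r+1})$ with $v_j$ omitted, and put $V_j=\vol(C_j)$. For $j\le r$, apply Lemma~\ref{lem:exchange} to the lists $C_j$ and $(v_1,\dots,v_j)$ and the point $v_j$:
\[
V_j\,\vol(v_1,\dots,v_j)\le\sum_{l\ne j}V_l\,\vol(v_1,\dots,v_{j-1},v_l).
\]
The terms with $l<j$ vanish. For $l>j$, the greedy choice gives $\vol(v_1,\dots,v_{j-1},v_l)\le\vol(v_1,\dots,v_j)$, and the latter is positive. Hence $V_j\le V_{j+1}+\dots+V_{r+1}$.

So adding $V_j$ to the sum of the later terms at most doubles that sum, and $V_1+\dots+V_{r+1}\le2^rV_{r+1}$. Since $V_{r+1}=\vol(C)$, condition \eqref{eq:criterion} holds with $\beta=2^k-1$. Apply Corollary~\ref{cor:coreset}.
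\end{proof}

\section{Examples}\label{sec:examples}
The two examples below show how little the analysis loses. The proofs above do not depend on them.

\paragraph{Local optima.} Let $z_1,\dots,z_k$ be orthonormal, let $1<\gamma<1+\epsilon$, and let $\eta>0$. For $i\le k$, let $P_i$ consist of $C_i=\{z_i+\eta z_j:j\le k\}$ and $p_i=\gamma\sum_{q\in C_i}q$. Every swap multiplies $\vol(C_i)$ by $\gamma$, so $C_i$ meets the stopping condition of Local Search. As $\eta\to0$, we have $\maxdet_k(\bigcup_iC_i)\to1$ and $\vol(p_1,\dots,p_k)^2\to(\gamma k)^{2k}$. Thus the factor in Theorem~\ref{thm:ls} is the best that follows from the stopping condition alone.

\paragraph{Greedy.} The exponent $k^2$ in Theorem~\ref{thm:greedy} is necessary. The construction combines a matrix of Kahan's type \cite{Kah66} with very long vectors that any good solution must contain, as in the lower bound of \cite{IMOR20}.

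\begin{proposition}\label{prop:lower}
For $d=k=2n-1$ with $n\ge2$, the factor of Greedy is at least $\rho^{2n}=2^{\Omega(k^2)}$, where $\rho=(3/2)^n-1$.
\end{proposition}

\begin{proof}
Take orthogonal $b_1,\dots,b_n\in\R^n$ with $\|b_t\|=2^{-t}$, put $b_{n+1}=0$, and let
\[
v_j=b_j-\tfrac12\sum_{t<j}b_t\qquad(1\le j\le n+1).
\]
For $j\le n$, the squared distance to $\langle v_1,\dots,v_{j-1}\rangle=\langle b_1,\dots,b_{j-1}\rangle$ is $4^{-j}$ for $v_j$, and at most $(\frac13+\frac14)4^{-j}$ for each later $v_l$. So Greedy chooses $v_1,\dots,v_n$, with no ties. Define a linear functional by $\lambda(b_t)=(3/2)^{t-1}$ for $t\le n$. Then $\lambda(v_j)=1$ for $j\le n$, and $\lambda(v_{n+1})=-\rho$. After a common rescaling, $v_1,\dots,v_n$ are at distance $1$ from $\ker\lambda$, and $v_{n+1}$ is at distance $\rho$.

Let $h_1,\dots,h_{n-1},z_1,\dots,z_n$ be an orthonormal basis of $\R^k$, and let $H=\langle h_1,\dots,h_{n-1}\rangle$. For $1\le i\le n$, map $\R^n$ onto $H+\langle z_i\rangle$ by a linear isometry taking $\ker\lambda$ to $H$. Let $P_i$ consist of the images of $v_1,\dots,v_{n+1}$ and the vectors $\eta z_j$ for $j\ne i$. For small $\eta\in(0,1)$, Greedy takes the images of $v_1,\dots,v_n$ and then the vectors $\eta z_j$. It discards only the image of $v_{n+1}$. Finally, let $P_0=\{Mh_1,\dots,Mh_{n-1},z_1,\dots,z_n\}$, all of which Greedy keeps.

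The vectors $Mh_t$ and the $n$ discarded points have volume $M^{n-1}\rho^n$. Every kept point is within distance $1$ of $H$, so $k$ kept points that include all the $Mh_t$ have volume at most $M^{n-1}$. Any other $k$ kept points have volume $O(M^{n-2})$ as $M\to\infty$. For large $M$, the two optima therefore differ by a factor of at least $\rho^{2n}$.
\end{proof}

Proposition~\ref{prop:lower} contradicts the bound $O(k)^{3k}$ of \cite[Theorem 4]{GMS23}. The proof of Claim~7 there (arXiv numbering) uses $\lambda_{\max}(E^{-\top}D^{-1}E^{-1})\le\lambda_{\max}(D^{-1})$ for a unit triangular $E$ and a positive diagonal $D$. This fails already when $D=I$ and $E\ne I$.

\section{Conclusion}
After one linear map to $\CC^k$, the core-set guarantee for Local Search in any dimension reduces to Cramer's rule and the triangle inequality. The same exchange inequality gives the guarantee for Greedy, whose exponent $k^2$ is of the right order. Our analysis of Local Search uses only its stopping condition, and it does not decide whether the Greedy starting point leads to a better factor.

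\end{document}
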